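# Sampling schemes for generic sample-based detectability of nonlinear discrete-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sampling schemes make a generic nonlinear discrete-time system sample-based incrementally input/output-to-state stable (i-IOSS). The system has $n$ states, $q\ge1$ inputs and $p$ outputs that depend on the state only. States and inputs range over compact convex sets with nonempty interior, and the gaps between samples are bounded. Call a time window of length $L$ with $m$ samples overdetermined if $pm>2n+qL$. For a residual set of continuous systems, a scheme yields sample-based i-IOSS if and only if such windows recur with bounded gaps. The same condition is necessary and sufficient for an exponential sample-based i-IOSS bound to hold on an open and dense set of $C^r$ systems, $1\le r<\infty$. The dynamics need not be invertible.

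## I. Introduction

When outputs are measured only occasionally, the possibility of estimating the state depends on when the measurements are taken. Krauss, Lopez and Müller [1] formalized this by a sample-based version of i-IOSS [2], which also underlies moving horizon estimation from irregular data [3]. They showed that an i-IOSS system keeps its detectability if the missing outputs can eventually be bounded by past inputs and measured outputs. They checked this numerically for one model and proposed studying sampling schemes for particular classes of systems.

We ask which schemes work for a *typical* nonlinear system. The question has a nontrivial answer because of a feature of the definition in [1]. Outputs are available only at the sampling instants, but the input varies at every instant, and the bound must hold for all inputs. Between two samples, an input may therefore steer two distinct states to positions at which the next measurement cannot separate them.

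For linear systems this effect is absent, since a common input cancels from the difference of two trajectories. Irregular sampling of such systems is treated in [4], [5]. For nonlinear systems without inputs, $2n+1$ scalar samples generically suffice [6], [7]. There are versions of this theorem for almost every perturbation [8], for noninvertible maps [9] and for nonuniform sampling [10]. The version with inputs in [11] concerns typical input sequences.

The closest results hold for all inputs and assume more outputs than inputs. They are due to Gauthier and Kupka [12] in continuous time and to Ammar, Mabrouk and Vivalda [13], [14] in discrete time. The latter works treat invertible dynamics on compact manifolds, allow the output to depend on the input, and use $2n+1$ consecutive measurements. The sampled systems in [15] have inputs that are held constant between measurements. To our knowledge, no criterion was known when the input keeps varying while measurements are missing.

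Our contribution is an exact criterion that involves only $n$, $p$, $q$ and the sampling instants. We work on compact convex sets, with outputs that depend on the state only, and perturb both the dynamics and the output map. For a generic continuous system, the criterion describes all schemes that give sample-based i-IOSS. For differentiable systems, it decides whether exponential sample-based i-IOSS holds on an open and dense set. When $q<p\le2n$, equidistant sampling meets the criterion only at rates above $q/p$, whereas recurring runs of $\lfloor(2n-q)/(p-q)\rfloor+1$ consecutive samples meet it at arbitrarily small rates.

Section II fixes the setting. Section III treats continuous systems, and Section IV treats exponential bounds. Section V evaluates the criterion for several schemes, and Section VI concludes.

## II. Preliminaries and Setup

Let $n,p,q\ge1$, and let $\mathbb X\subset\mathbb R^n$ and $\mathbb W\subset\mathbb R^q$ be compact convex sets with nonempty interior. We consider

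$$x(t+1)=f(x(t),w(t)),\qquad y(t)=h(x(t))\in\mathbb R^p,\tag{1}$$

with $x(t)\in\mathbb X$ and $w(t)\in\mathbb W$. For two trajectories, $\Delta x$, $\Delta w$ and $\Delta y$ denote the differences of their states, inputs and outputs. We write $|\cdot|$ for the maximum norm, $a\oplus b=\max\{a,b\}$, and $\#S$ for the cardinality of $S$. Time intervals $[a,b]$ consist of integers, and a maximum over the empty set is zero. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. Transcendence degrees are taken over $\mathbb Q$ unless another field is named.

**Definition 1 (Spaces of systems).** For an integer $r\ge0$, the space $\mathcal S^r$ consists of the pairs $(f,h)$ that are restrictions of globally defined $C^r$ maps to $\mathbb X\times\mathbb W$ and $\mathbb X$, and that satisfy $f(\mathbb X\times\mathbb W)\subset\operatorname{int}\mathbb X$. It carries the $C^r$ norm on these sets.

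Polynomial systems are dense in every $\mathcal S^r$. The space $\mathcal S^0$ is open in a Banach space, so its residual subsets are dense.

**Definition 2 (Sampling set [1]).** Given integers $1\le\delta_i\le\delta_{\max}$ for $i\ge1$, let $K_i=\{\delta_i,\ \delta_i+\delta_{i+1},\ldots\}$ and $K=\{K_i:i\ge1\}$.

Zero gaps, which [1] permits, only repeat an instant and are omitted here.

**Definition 3 (Sample-based i-IOSS [1]).** System (1) is *sample-based i-IOSS* with respect to $K$ if there are $\beta\in\mathcal{KL}$ and $\gamma_1,\gamma_2\in\mathcal K$ such that, for all pairs of trajectories, all $i$ and all $t\ge0$,

$$|\Delta x(t)|\le\beta(|\Delta x(0)|,t)\oplus\gamma_1\Big(\max_{0\le\tau<t}|\Delta w(\tau)|\Big)\oplus\gamma_2\Big(\max_{\tau\in K_i,\,\tau<t}|\Delta y(\tau)|\Big).\tag{2}$$

It is *sample-based time-discounted i-IOSS* if, for some $\beta\in\mathcal{KL}$, it satisfies the stronger bound

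$$\begin{aligned}|\Delta x(t)|\le{}&\beta(|\Delta x(0)|,t)\oplus\max_{0\le\tau<t}\beta(|\Delta w(\tau)|,t-\tau-1)\\&\oplus\max_{\tau\in K_i,\,\tau<t}\beta(|\Delta y(\tau)|,t-\tau-1).\end{aligned}\tag{3}$$

The sampling condition of [1, Theorem 1] asks for $\gamma_h,\gamma_w\in\mathcal K$ and a time $t^*$ such that, for all pairs of trajectories, all $i$ and all $t\ge t^*$,

$$|\Delta y(t)|\le\gamma_h\Big(\max_{\tau\in K_i,\,\tau<t}|\Delta y(\tau)|\Big)\oplus\gamma_w\Big(\max_{0\le\tau<t}|\Delta w(\tau)|\Big).\tag{4}$$

## III. Generic sample-based i-IOSS

Two trajectories on $[a,b]$ with a common input depend on $2n+q(b-a)$ parameters. Each sample at which their outputs agree imposes $p$ equations. This suggests the following definition.

**Definition 4 (Window condition).** The *excess* of a set $S\subset\mathbb Z$ on $[a,b]$ is

$$e(S,[a,b])=p\,\#(S\cap[a,b])-q(b-a).$$

The interval is an *overdetermined window* of $S$ if its excess is greater than $2n$. The set $K$ satisfies the *window condition* if, for some $T$, every interval of $T$ consecutive nonnegative integers contains an overdetermined window of $K_1$.

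Each $K_i$ is the positive part of a translate of $K_1$. After increasing $T$ by one, we may therefore assume that the same $T$ works for all $K_i$.

The parameter count is not a proof. Trajectories can revisit states, inputs can repeat, and one trajectory can retrace pieces of the other. The equations are then dependent, and no perturbation of $(f,h)$ makes them independent. We will show that such repetitions remove at least as many parameters as equations.

### A. Sufficient condition

We express genericity through transcendence degrees, adapting Le Gal's notion of strong transcendence [16]. Finite-dimensional polynomial perturbations are used as in [8].

**Definition 5 ($M$-generic system).** A $C^1$ pair $(f,h)$ is *$M$-generic* if the following holds for any $E\le M$ distinct points of $\mathbb X\times\mathbb W$ and any $V\le M$ distinct points of $\mathbb X$. Take the coordinates of all these points, the entries of $f$ and $\partial_xf$ at the former, and the entries of $h$ and $Dh$ at the latter. These numbers generate a field of transcendence degree at least $(n+n^2)E+(p+pn)V$.

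Deleting one generator lowers the transcendence degree by at most one. Hence this degree is at least

$$nE+pV\quad\text{if all derivatives are omitted},\tag{5}$$

$$(n+n^2)E+pnV\quad\text{if only the values of $h$ are omitted}.\tag{6}$$

**Lemma 1.** *Let $(f,h)\in\mathcal S^2$, and let $\Theta_M$ be the space of pairs of polynomial maps $\mathbb R^{n+q}\to\mathbb R^n$ and $\mathbb R^n\to\mathbb R^p$ of degree at most $2M-1$. Then $(f,h)+\theta$ is $M$-generic for Lebesgue almost every $\theta\in\Theta_M$. In particular, $M$-generic systems are dense in every $\mathcal S^r$.*

*Proof.* Fix $E$ and $V$, and $C^2$ extensions of $f$ and $h$. The tuples $\zeta$ consisting of $E$ distinct points of $\mathbb R^{n+q}$ and $V$ distinct points of $\mathbb R^n$ form an open subset of some $\mathbb R^{d_1}$. Let $J(\zeta,\theta)\in\mathbb R^{d_2}$ list the values and derivatives in Definition 5 for $(f,h)+\theta$, so that $d_2=(n+n^2)E+(p+pn)V$.

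The affine map $J(\zeta,\cdot)$ is onto. Indeed, among at most $M$ distinct points, a polynomial $\ell$ of degree at most $M-1$ can equal one at a chosen point and vanish at the others. Multiplying $\ell^2$ by affine functions gives any value and gradient at the chosen point, with zero value and gradient at the others. Thus $(\zeta,\theta)\mapsto(\zeta,J(\zeta,\theta))$ is a $C^1$ submersion.

A point whose coordinates have transcendence degree less than $d_2$ lies in an algebraic set over $\mathbb Q$ of dimension less than $d_2$. There are countably many such sets, and each is a finite union of smooth manifolds of dimension less than $d_2$ [17, Ch. 2]. The preimage of such a manifold has codimension greater than $d_1$, hence dimension less than $\dim\Theta_M$. Its projection to $\Theta_M$ is a null set. A countable union proves the first assertion. For the second, approximate a given system by a polynomial system and then perturb it. ∎

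The next lemma counts repetitions along two trajectories. Its distinction between new and old steps follows the exposure arguments used for random graphs [18].

**Lemma 2.** *Let system (1) be $M$-generic with $M\ge2L+2$, and let $S\subset[0,L]$. Suppose two trajectories with the same input have equal outputs on $S$ and different states at time $L$. Then $e(S,[0,L])\le2n$.*

*Proof.* We use strong induction on $L$. Write the trajectories as $x_t,x_t'$ and the input as $w_t$. Necessarily $x_t\ne x_t'$ for all $t\le L$.

The *states at time $t$* are $x_t$ and $x_t'$. For $t\ge1$, the *input at time $t$* is $w_{t-1}$, and the *transitions at time $t$* are $(x_{t-1},w_{t-1})$ and $(x'_{t-1},w_{t-1})$. Such an object is *old* if it occurred at an earlier time on either trajectory, and *new* otherwise. Two facts are immediate:

1. A transition is new if its input or its starting state is new.
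2. An old transition ends in an old state.

Call a new transition that ends in an old state a *return*. Let $V,E,U$ be the numbers of distinct states, transitions and inputs, and let $R$ be the number of returns. By the second fact, $E=V-2+R$.

Let $S_0$ consist of the times in $S$ at which both states are old. At each time in $S\setminus S_0$, a new state has the same output as the other state. Hence $h$ takes at most $V-\#(S\setminus S_0)$ distinct values on the states. The values of $f$ at the transitions are themselves states, so (5) gives

$$nE+pV\le nV+qU+p\big(V-\#(S\setminus S_0)\big).$$

Equivalently,

$$p\,\#(S\setminus S_0)\le2n-nR+qU.\tag{7}$$

Partition $[1,L]$ into $U$ blocks, each beginning at a time with a new input. There are no blocks if $L=0$. Suppose a block $[a,b]$ meets $S_0$. On each trajectory, take the first time in the block at which the state is old. By the first fact, the transition at that time is a return. The block therefore contains at least two returns.

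The induction hypothesis, applied on this block, gives $p\,\#(S\cap[a,b])\le2n+q(b-a)$. Since $0\notin S_0$, summing over the blocks that meet $S_0$ yields

$$p\,\#S_0\le nR+q(L-U).$$

Adding (7) gives $p\,\#S\le2n+qL$. ∎

**Theorem 1.** *There is a residual set $\mathcal R\subset\mathcal S^0$ with the following property. For every system in $\mathcal R$ and every $K$ satisfying the window condition with constant $T$, there is $\gamma\in\mathcal K$ such that*

$$|\Delta x(t)|\le\gamma\Big(\max_{t-T\le\tau<t}|\Delta w(\tau)|\Big)\oplus\gamma\Big(\max_{\tau\in K_i,\ t-T\le\tau<t}|\Delta y(\tau)|\Big)\tag{8}$$

*for all pairs of trajectories, all $i$ and all $t\ge T$. Moreover, (2), (3) and (4) hold, with $t^*=T$.*

*For a given such $K$ and any $(f,h)\in\mathcal S^2$, these conclusions also hold for $(f,h)+\theta$ for almost every $\theta\in\Theta_{2T}$ such that $(f,h)+\theta\in\mathcal S^2$.*

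*Proof.* Let $S\subset[0,L]$ satisfy $e(S,[0,L])>2n$, and let $j\ge1$. Consider the systems for which equal inputs and equal outputs on $S$ imply $|\Delta x(L)|<1/j$. They form an open subset of $\mathcal S^0$, because the initial states and inputs range over a compact set. This subset is dense by Lemmas 1 and 2. Let $\mathcal R$ be the intersection of these countably many sets.

For a system in $\mathcal R$, two trajectories with equal inputs and equal sampled outputs have merged by the end of any overdetermined window. By Lemma 2, the same holds for $2T$-generic systems and windows of at most $T$ instants. This is the only property used below, so the last assertion will follow from Lemma 1.

The sets $K_i\cap[t-T,t-1]$ give finitely many patterns $S\subset[0,T-1]$ after translation. Each has an overdetermined window in $[0,T-1]$. For each pattern, consider the continuous functions

$$\varphi=|\Delta x(T)|,\qquad\psi=\max_{0\le\tau<T}|\Delta w(\tau)|\oplus\max_{\tau\in S}|\Delta y(\tau)|$$

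on $\mathbb X^2\times\mathbb W^{2T}$. The first vanishes wherever the second does. By compactness, the bounded nondecreasing function $s\mapsto\max\{\varphi:\psi\le s\}$ tends to zero as $s\to0$. It is therefore dominated by a $\mathcal K$-function. Taking the maximum over the patterns proves (8).

By uniform continuity, there is $\alpha\in\mathcal K$ such that $|\Delta y|\le\alpha(|\Delta x|)$ and

$$|\Delta x(t)|\le\alpha(|\Delta x(0)|)\oplus\alpha\Big(\max_{0\le\tau<t}|\Delta w(\tau)|\Big)\qquad(t<T).$$

Together with (8), this gives (3) with $\beta(s,t)=(\alpha(s)\oplus\gamma(s))2^{T-t}$, and hence (2). It also gives (4) with $\gamma_h=\gamma_w=\alpha\circ\gamma$. ∎

### B. Necessary condition

If $p>2n$, a single sample is an overdetermined window, so every $K$ satisfies the window condition. Assume now that $p\le2n$.

We will use the $2n$ coordinates of a pair of states as a buffer. The input can write $q$ numbers per step, and each sample reads $p$ numbers. The absence of overdetermined windows is a burstiness constraint of the kind used in network calculus [19]. It allows each number to be written shortly before it is read.

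**Lemma 3.** *Let $S$ be finite and have no overdetermined window. List its elements, each repeated $p$ times, as $r_1\le\dots\le r_N$. There are integers $s_1,\dots,s_N$ such that, whenever the indices are at most $N$,*

$$r_\nu-2n\le s_\nu<r_\nu,\qquad s_{\nu+q}>s_\nu,\qquad s_{\nu+2n}\ge r_\nu.\tag{9}$$

*Proof.* For $\nu\le\mu$, the hypothesis on $[r_\nu,r_\mu]$ gives

$$\mu-\nu+1\le2n+q(r_\mu-r_\nu).\tag{10}$$

Set

$$s_\nu=\min_{\nu\le\mu\le N}\big(r_\mu-1-\lfloor(\mu-\nu)/q\rfloor\big).$$

The inequalities $s_\nu<r_\nu$ and $s_{\nu+q}\ge s_\nu+1$ follow directly. By (10), $\lfloor(\mu-\nu)/q\rfloor\le2n-1+r_\mu-r_\nu$, so $s_\nu\ge r_\nu-2n$. For $\mu\ge\nu+2n$, (10) also gives $\lfloor(\mu-\nu-2n)/q\rfloor\le r_\mu-r_\nu-1$. Hence $s_{\nu+2n}\ge r_\nu$. ∎

**Theorem 2.** *Let $p\le2n$. There is an open and dense set $\mathcal U\subset\mathcal S^0$ such that each system in $\mathcal U$ has the following property for some $\rho>0$. For every $L$ and every $S\subset[0,L]$ without overdetermined windows, there are two trajectories with the same input, equal outputs on $S$, and $|\Delta x(t)|\ge\rho$ throughout $[0,L]$.*

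*Consequently, no system in $\mathcal U$ is sample-based i-IOSS with respect to a set $K$ that violates the window condition.*

*Proof.* Part one constructs $\mathcal U$, and part two constructs the trajectories.

*Part one.* Index the coordinates of $\xi=(\xi^1,\xi^2)\in\mathbb R^n\times\mathbb R^n$ modulo $2n$. For each $j$ modulo $2n$, define matrices $H_j^1,H_j^2$ by

$$H_j^1\xi^1-H_j^2\xi^2=(\xi_{j+1},\dots,\xi_{j+p}).$$

Let $\mathcal B$ be the finite set of $2n\times q$ matrices with entries in $\{0,1\}$. Write $B^1,B^2$ for the upper and lower halves of $B\in\mathcal B$.

Take any $(f,h)\in\mathcal S^0$ and $\bar w\in\operatorname{int}\mathbb W$. Brouwer's fixed point theorem gives $\bar x=f(\bar x,\bar w)\in\operatorname{int}\mathbb X$. Choose $4n$ distinct points $a_j^l$, $l=1,2$, near $\bar x$. Choose distinct points $\omega_{j,B}$ near $\bar w$, one for each $j$ and $B\in\mathcal B$. Take $\rho>0$ so small that the closed cubes of radius $2\rho$ around these points are disjoint and lie in $\mathbb X$ and $\mathbb W$, respectively.

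Modify $(f,h)$ to a pair $(f_0,h_0)$ that satisfies

$$\begin{aligned}f_0(a_i^l+\zeta,\ \omega_{j,B}+u)&=a_j^l+\tfrac12\zeta+B^lu,\\h_0(a_i^l+\zeta)&=h(\bar x)+H_i^l\zeta\end{aligned}\tag{11}$$

for all $i,j,l,B$ and $|\zeta|,|u|\le\rho$. To do so, take convex combinations of the original maps and these formulas, using continuous cutoffs supported where $|\zeta|,|u|\le2\rho$.

On these supports, both the original maps and the formulas are close to $\bar x$ and $h(\bar x)$. Choosing the points close enough to $\bar x,\bar w$ and taking $\rho$ small therefore makes $(f_0,h_0)$ an element of $\mathcal S^0$ arbitrarily close to $(f,h)$.

Put $\varepsilon=4^{-n-1}\rho$. Let $\mathcal U$ be the union, over all such constructions, of the open balls in $\mathcal S^0$ of radius $\varepsilon/2$ around $(f_0,h_0)$. This set is open and dense.

*Part two.* Fix a system in one of these balls and a set $S$ as in the theorem. Take $r_\nu,s_\nu$ from Lemma 3. The unknowns are vectors $\xi(t)\in\mathbb R^{2n}$ for $-2n\le t\le L$ and scalars $u_1,\dots,u_N$. They range over the cube $Q$ on which all have norm at most $\rho$.

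For each $\nu$ with $s_\nu=t$, put $u_\nu$ in position $\nu\bmod q$ of $u(t)\in\mathbb R^q$, and put a one in position $(\nu\bmod2n,\ \nu\bmod q)$ of $B(t)\in\mathcal B$. All other entries are zero. There is no conflict, because $s_{\nu+q}>s_\nu$. With $j(t)=\#\{\nu:r_\nu<t\}\bmod2n$, set

$$x^l(t)=a^l_{j(t)}+\xi^l(t),\qquad w(t)=\omega_{j(t+1),B(t)}+u(t).$$

By (11), these are two trajectories with equal outputs on $S$ exactly when

$$\xi(t+1)=\tfrac12\xi(t)+B(t)u(t)+d(t),\qquad\xi_\nu(r_\nu)=g_\nu\tag{12}$$

for $-2n\le t<L$ and $1\le\nu\le N$. Here $d(t)$ and $g_\nu$ come from the deviation of the system from $(f_0,h_0)$. They are continuous functions on $Q$, bounded by $\varepsilon$.

First regard $d$ and $g$ as fixed data bounded by $\varepsilon$, and impose $\xi(-2n)=0$. The coordinates in (12) decouple. The scalar $u_\nu$ acts only on coordinate $\nu\bmod2n$, in the step from $s_\nu$ to $s_\nu+1$. Since $s_\nu<r_\nu\le s_{\nu+2n}$, the equations $\xi_\nu(r_\nu)=g_\nu$ determine the $u_\nu$ successively, as linear functions of the data.

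This solution lies in $Q$. A coordinate is bounded by $\varepsilon$ initially and at each of its reading times. A step without a contribution from $u$ preserves the bound $2\varepsilon$. Thus

$$\big|\xi_\nu(t)-2^{-(t-s_\nu-1)}u_\nu\big|\le2\varepsilon\qquad(s_\nu<t\le r_\nu).$$

Taking $t=r_\nu$ and using (9) gives $|u_\nu|\le3\cdot2^{2n-1}\varepsilon$. All unknowns are therefore bounded by $(3\cdot2^{2n-1}+2)\varepsilon\le\rho$.

Evaluating $d,g$ at a point of $Q$ and then solving this linear problem defines a continuous map $Q\to Q$. Its Brouwer fixed point solves (12). The two resulting trajectories lie in cubes of radius $\rho$ whose centers are more than $4\rho$ apart. Their restrictions to $[0,L]$ prove the first assertion.

Finally, let $K$ violate the window condition. There are arbitrarily long intervals containing no overdetermined window of $K_1$, and each has a sample among its first $\delta_{\max}+1$ instants. Hence, for every $L$, some $K_i\cap[0,L]$ has no overdetermined window. Inequality (2) would give $\rho\le\beta(\operatorname{diam}\mathbb X,L)$ for every $L$, which is impossible. ∎

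Taking $\mathcal R\cap\mathcal U$, or $\mathcal R$ if $p>2n$, gives the characterization.

**Corollary 1.** *For every system in a residual subset of $\mathcal S^0$ and every sampling set $K$, the system is sample-based i-IOSS with respect to $K$ if and only if $K$ satisfies the window condition.*

## IV. Generic sample-based exponential i-IOSS

Theorem 1 gives no information about the shape of the gains or their persistence under perturbation. For differentiable systems, we now obtain linear gains on an open and dense set under the same window condition.

**Definition 6.** System (1) is *sample-based exponentially i-IOSS with rate $\lambda\in(0,1)$* with respect to $K$ if (3) holds with $\beta(s,t)=cs\lambda^t$ for some $c>0$.

We need a version of Lemma 2 for the linearized system. Along a trajectory $x_t$ with input $w_t$, write

$$A_t=\partial_xf(x_t,w_t),\qquad C_t=Dh(x_t),\qquad\Phi(t,a)=A_{t-1}\cdots A_a,$$

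where $\Phi(a,a)$ is the identity. The additional difficulty is that a tangent vector can be a linear combination of earlier ones without repeating any of them.

**Lemma 4.** *Let system (1) be $M$-generic with $M\ge L+1$, and let $S\subset[0,L]$ satisfy $e(S,[0,L])\ge2n$. Along every trajectory, if $C_t\Phi(t,0)v=0$ for all $t\in S$, then $\Phi(L,0)v=0$.*

*Proof.* Part one formulates a stronger claim. Parts two and three prove it by induction.

*Part one.* Fix a trajectory. For $I=[a,b]\subset[0,L]$, put $e_I=e(S,I)$ and

$$\mathcal N_I=\{v:C_t\Phi(t,a)v=0\text{ for all }t\in S\cap I\},$$

$$k_I=\dim\mathcal N_I,\qquad\bar k_I=\dim\Phi(b,a)\mathcal N_I.$$

Let $F_I$ be the field generated by the entries of $x_t,C_t$ for $a\le t\le b$ and of $w_t,A_t$ for $a\le t<b$. Let $V_I$ and $E_I$ count the distinct states $x_t$ and transitions $(x_t,w_t)$ in these respective ranges. By (6),

$$\sigma_I:=\operatorname{trdeg}F_I-(n+n^2)E_I-pnV_I\ge0.$$

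We claim that $\bar k_I\ge1$ implies

$$\sigma_I+e_I+k_I\le2n,\tag{13}$$

with strict inequality if $\bar k_I\ge2$ and $p\,\#(S\cap I)+k_I>n$. The lemma follows, since $\bar k_{[0,L]}\ge1$ would force $e_{[0,L]}\le2n-1$.

The claim for an interval $I$ has two consequences.

- **(a)** If $\bar k_I\ge1$, then $e_I+k_I\le2n$. The inequality is strict if $\bar k_I\ge2$.
- **(b)** Suppose $\bar k_I\ge2$, $b<L$ and $x_{b+1}=x_a$, and suppose $(x_b,w_b)$ is not a transition within $I$. Then $e_I+k_I\le n+q-1$.

If $p\,\#(S\cap I)+k_I\le n$, both hold because $n,q\ge1$. Otherwise (a) follows from the claim and $\sigma_I\ge0$. For (b), extending $I$ by one step adds one transition, no state, and only the generators $w_b,A_b$. Therefore $0\le\sigma_{[a,b+1]}\le\sigma_I+q-n$, and the strict form of (13) gives (b).

*Part two.* Assume the claim for intervals shorter than $I$, and shift time so that $I=[0,\ell]$. Suppose $\bar k_I\ge1$. Take a basis of $\mathcal N_I$ with entries in $F_I$, and let $v$ be a combination of it whose real coefficients are algebraically independent over $F_I$. Then

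$$\operatorname{trdeg}F_I(v)=\operatorname{trdeg}F_I+k_I,$$

and $v_t:=\Phi(t,0)v$ is nonzero for all $t\in I$. Define $G_t=F_{[0,t]}(v)$ and

$$\Pi_t=\operatorname{trdeg}G_t-(n+n^2)E_{[0,t]}-pnV_{[0,t]}+e_{[0,t]}.$$

The left side of (13) is $\Pi_\ell$. We have $\Pi_0\le2n$, since $x_0$ and $v$ have $2n$ entries and a sample at time zero imposes the $p$ independent linear equations $C_0v=0$ on $C_0$.

Use "old" and "new" as in Lemma 2, now for the single trajectory on $I$. Partition $[1,\ell]$ into blocks $[a,b]$, each beginning at a time with a new transition and containing no other such time. We show that $\Pi_b\le\Pi_{a-1}$ for each block.

If $x_a$ is new, then $b=a$. The generators $w_{a-1},x_a,A_{a-1}$ add at most $q+n+n^2$ to the transcendence degree. The matrix $C_a$ then adds at most $pn$, or at most $pn-p$ if $a\in S$, because $C_av_a=0$ in that case. Thus $\Pi_a\le\Pi_{a-1}$.

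Suppose instead that $x_a$ is old, and write $G=G_{a-1}$ and $A=A_{a-1}$. Every state in the block occurred before time $a$. Every transition in the block either occurred before time $a$ or equals the transition at time $a$. Hence $G_b=G(w_{a-1},A)$. With $\kappa=n^2-\operatorname{trdeg}_GG(A)$, we obtain

$$\Pi_b-\Pi_{a-1}\le e_{[a,b]}-n-\kappa.\tag{14}$$

Partition the block into intervals $J_i=[a_i,b_i]$, $1\le i\le m$, where the $a_i$ are the times in the block whose transition equals the one at time $a$. Put

$$u_i=v_{a_i-1},\qquad z_i=v_{a_i}=Au_i,\qquad\Phi_i=\Phi(b_i,a_i).$$

The vector $u_1$, the matrices $\Phi_i$ and the subspaces $\mathcal N_{J_i}$ are defined over $G$. Also $z_i\in\mathcal N_{J_i}$ and $\Phi_iz_i\ne0$, and $u_{i+1}=\Phi_iz_i$ for $i<m$.

Let $j$ be the first index for which one of the following holds:

$$j=m,\qquad\bar k_{J_j}=1,\qquad u_{j+1}\in\operatorname{span}(u_1,\dots,u_j).$$

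Then $u_1,\dots,u_j$ are linearly independent. For $i<j$, we have $\bar k_{J_i}\ge2$, and (b) applies to $J_i$. Statement (a) applies to $J=[a_j,b]$. Consequently,

$$e_{[a,b]}=\sum_{i<j}(e_{J_i}-q)+e_J\le\sum_{i<j}(n-1-k_{J_i})+2n-k_J.\tag{15}$$

We next show that $z_j$ lies in a subspace of dimension at most $k_J+j-1$ defined over $G(z_1,\dots,z_{j-1})$. If $j=m$, take $\mathcal N_{J_j}=\mathcal N_J$. Otherwise, $\mathcal N_{J_j}\cap\ker\Phi_j$ is a subspace of $\mathcal N_J$ that does not contain $z_j$, so its dimension is at most $k_J-1$. If $\bar k_{J_j}=1$, it follows that $\mathcal N_{J_j}$ has dimension at most $k_J$, and we take this space. In the remaining case, take

$$\{z\in\mathcal N_{J_j}:\Phi_jz\in\operatorname{span}(u_1,\dots,u_j)\},$$

whose dimension is at most $k_J-1+j$.

Thus adjoining $z_1,\dots,z_j$ to $G$ adds at most $\sum_{i<j}k_{J_i}+k_J+j-1$ to the transcendence degree. Over the resulting field, $A$ satisfies the $nj$ independent linear equations $Au_i=z_i$, $i\le j$. Hence

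$$\kappa\ge nj-\sum_{i<j}k_{J_i}-k_J-(j-1).$$

Comparison with (15) gives $e_{[a,b]}\le n+\kappa$. By (14), $\Pi_b\le\Pi_{a-1}$, which proves (13).

*Part three.* It remains to prove strictness. Suppose $\bar k_I\ge2$ and $p\,\#(S\cap I)+k_I>n$.

Assume first that some block begins with an old state. For that block, $\Phi(a_j,0)\mathcal N_I\subset\mathcal N_J$, so $\bar k_J\ge2$. By (a), inequality (15) is strict, and therefore so is (13).

Otherwise all states on $I$ are distinct. Choose $v,v'\in\mathcal N_I$ using $2k_I$ coefficients that are algebraically independent over $F_I$. Since $\bar k_I\ge2$, the vectors $\Phi(t,0)v$ and $\Phi(t,0)v'$ are linearly independent for all $t\in I$. Each sample imposes $2p$ independent linear equations on its matrix $C_t$. Adjoining these matrices last gives

$$\operatorname{trdeg}F_I+2k_I\le2n+(n+pn)(\ell+1)+(q+n^2)\ell-2p\,\#(S\cap I).$$

Since $V_I=\ell+1$ and $E_I=\ell$, this becomes

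$$\sigma_I+e_I+k_I\le3n-p\,\#(S\cap I)-k_I<2n.$$

The induction is complete. ∎

**Theorem 3.** *Let $1\le r<\infty$ and $\lambda\in(0,1)$. For a sampling set $K$, the following are equivalent.*

1. *$K$ satisfies the window condition.*
2. *All systems in some open and dense subset of $\mathcal S^r$ are sample-based exponentially i-IOSS with rate $\lambda$ with respect to $K$.*
3. *The systems that are sample-based i-IOSS with respect to $K$ are dense in $\mathcal S^r$.*

*Proof.* The second statement implies the third. If the first fails, then $p\le2n$, and $\mathcal U\cap\mathcal S^r$ is open in $\mathcal S^r$. It is nonempty because $\mathcal U$ contains polynomial systems. By Theorem 2, the third statement fails.

Assume now the window condition. By Lemma 1, it suffices to prove the exponential bound on a neighborhood of each $2T$-generic system. Fix such a system and one of the finitely many patterns $S\subset[0,T-1]$ from the proof of Theorem 1. Put $\eta=\lambda^T/6$. We claim that, for some $c_0$, all pairs of trajectories with equal inputs satisfy

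$$|\Delta x(T)|\le\eta|\Delta x(0)|+c_0\max_{\tau\in S}|\Delta y(\tau)|.\tag{16}$$

Averaging Jacobians over the segment between the initial states gives $\Delta x(T)=P\Delta x(0)$ and $\Delta y(\tau)=Q_\tau\Delta x(0)$. The matrices $P$ and $Q_\tau$ depend continuously on the initial states and the input.

If (16) fails for every $c_0$, choose counterexamples with $c_0\to\infty$. Along a subsequence, their initial states and inputs converge, and $\Delta x(0)/|\Delta x(0)|$ tends to a unit vector $v$. In the limit,

$$|Pv|\ge\eta,\qquad Q_\tau v=0\quad(\tau\in S).$$

If the limiting initial states differ, their difference is a nonzero multiple of $v$. This contradicts Lemma 2 on an overdetermined window of $S$. If they coincide, then $P=\Phi(T,0)$ and $Q_\tau=C_\tau\Phi(\tau,0)$, which contradicts Lemma 4 on that window. This proves (16).

Consider a sufficiently $C^1$-close system, with states $\tilde x$ and outputs $\tilde y$. For $t\le T$, the maps $x(0)\mapsto\tilde x(t)-x(t)$ and $x(0)\mapsto\tilde y(t)-y(t)$ have Lipschitz constants at most $\eta/(1+c_0)$, uniformly in the input. This follows from the chain rule and the convexity of $\mathbb X$. Hence (16), with $2\eta$ in place of $\eta$, holds on a neighborhood of the given system. We choose one neighborhood for all patterns.

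Fix a system in this neighborhood. Changing the input changes its states and outputs on $[0,T]$ by at most a constant times $\max_{0\le\tau<T}|\Delta w(\tau)|$. Bounding a sum of three terms by three times their maximum, we obtain, for some $c_1$ and all $i$ and $t\ge T$,

$$|\Delta x(t)|\le\lambda^T|\Delta x(t-T)|\oplus c_1\max_{t-T\le\tau<t}|\Delta w(\tau)|\oplus c_1\max_{\tau\in K_i,\ t-T\le\tau<t}|\Delta y(\tau)|.$$

After enlarging $c_1$, Lipschitz continuity also gives $|\Delta x(t)|\le c_1|\Delta x(0)|\oplus c_1\max_{0\le\tau<t}|\Delta w(\tau)|$ for $t<T$. Iteration yields (3) with $\beta(s,t)=c_1s\lambda^{t-T}$. ∎

**Remark 1.** When the window condition fails, undetectable systems are dense in $\mathcal S^0$ but not in $\mathcal S^r$ for $r\ge1$. In the latter spaces, the systems that are uniform contractions in $x$ form a nonempty open set, and they need no measurements.

## V. Examples

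We evaluate the window condition for three families of schemes.

*Equidistant sampling.* If all gaps equal $\delta$, the window spanned by $m$ consecutive samples has excess $p+(m-1)(p-q\delta)$. The condition therefore holds exactly when

$$p>\min\{2n,\ q\delta\}.$$

If $p\le\min\{2n,q\}$, no scheme satisfies it. If $q<p\le2n$, it holds for $\delta=1$ and fails for $\delta\ge p/q$. In this case, Theorems 2 and 3 give a nonempty open set of $C^r$ systems that are i-IOSS but lose detectability at *every* period $\delta\ge p/q$. By contrast, a given pathological period of a linear system, such as the one discussed in [1], disappears under a suitable small perturbation.

*Runs of samples.* Let $q<p\le2n$. A run of $b$ consecutive instants has excess $q+b(p-q)$. It is overdetermined exactly when

$$b\ge b^*:=\left\lfloor\frac{2n-q}{p-q}\right\rfloor+1.$$

Runs of length $b^*$ thus satisfy the condition for any bounded spacing. Shorter runs separated by gaps of at least $2n/q$ violate it. Indeed, each run contributes at most $2n$ to the excess of a window, and each gap between runs subtracts at least $2n$.

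*At least $N$ samples in every $T_0$ instants.* Rules of this form are mentioned in [1]. Let $1\le N\le T_0$. If $pN>qT_0$, all sufficiently long windows are overdetermined, so every scheme obeying the rule satisfies the condition.

This threshold is exact when $p+q\le2n+1$. If $pN\le qT_0$, the instants $\lfloor kT_0/N\rfloor$, $k\ge1$, obey the rule on the positive integers. The window spanned by any $m$ consecutive samples has excess strictly less than

$$pm-q\big((m-1)T_0/N-1\big)\le p+q.$$

The excess is an integer, so it is at most $2n$.

For a concrete comparison, take $(n,p,q)=(2,3,1)$, for which $b^*=2$.

| Repeating gaps | Sampling rate | Largest excess | Window condition |
|---|---|---|---|
| $2$ | $1/2$ | unbounded | holds |
| $3$ | $1/3$ | $3$ | fails |
| $4,3,5$ | $1/4$ | $3$ | fails |
| $1,7$ | $1/4$ | $5$ | holds |
| $1,999$ | $1/500$ | $5$ | holds |

The third pattern is the one simulated in [1]. The table concerns generic systems of the stated dimensions and makes no assertion about the hormone model studied there.

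## VI. Conclusion

For systems (1) on compact convex sets with nonempty interior, generic sample-based i-IOSS is decided by whether windows with $pm>2n+qL$ recur with bounded gaps. If they do, a generic continuous system satisfies the sampling condition of [1], and an open and dense set of $C^r$ systems satisfies an exponential bound at any prescribed rate. If they do not, an open and dense set of continuous systems admits inputs that keep two separated trajectories indistinguishable for arbitrarily long times.

The proofs perturb both $f$ and $h$ and do not give explicit gains. Quantitative estimates, and the corresponding criterion within structured classes such as systems with additive disturbances, are left open.
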